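# Two-Timescale Linear Stochastic Approximation: The Exact Worst Case of Constant Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Dotson, Chen and Xie showed that linear two-timescale stochastic approximation with Markovian noise and small constant stepsizes $\alpha<\beta$ converges to a stationary distribution. They bounded its bias and variance up to unspecified polynomial factors in the problem parameters. We determine the worst-case convergence rate, biases and variances, including their leading constants, and show that one seven-dimensional instance attains all of them. For large condition numbers $\kappa_x,\kappa_y$, mixing time $\tau\ge1$, and unit bounds on the coefficient and noise matrices, convergence is guaranteed precisely when $8\beta\tau\kappa_x\kappa_y+16(\alpha/\beta)\kappa_x\kappa_y^2<1$, up to a factor $1+o(1)$. The best rate that constant stepsizes can guarantee is $\Theta(1/(\tau\kappa_x^3\kappa_y^2))$, which improves the previous guarantee by a factor of order at least $\kappa_x\kappa_y^2$. These results follow from a dimension-free theorem for individual instances, in which the Schur complement is replaced by an explicit stepsize-dependent matrix. That theorem does not require the Schur complement to be stable.

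## 1 Introduction

Two-timescale stochastic approximation (TTSA) solves a pair of equations $F(x,y)=0$, $G(x,y)=0$ from noisy evaluations [4]. It underlies gradient temporal-difference learning, actor-critic methods and single-loop bilevel optimization. With constant stepsizes $\alpha\le\beta$ and an exogenous Markov chain $(\xi_t)$, the iteration is

$$
\begin{aligned}
x_{t+1}&=x_t-\alpha\,\big(F(x_t,y_t)+w^x(x_t,y_t;\xi_t)\big),\\
y_{t+1}&=y_t-\beta\,\big(G(x_t,y_t)+w^y(x_t,y_t;\xi_t)\big).
\end{aligned}\tag{1}
$$

We consider the linear case, in which $F,G,w^x,w^y$ are affine in $(x,y)$.

The main theorem of Kwon, Dotson, Chen and Xie [14, Theorem 3.3] describes the long-run behavior of (1). With the smoothness parameter scaled to one, it assumes

$$
\beta\tau_\alpha\le\frac{c_1}{\kappa_x^2\kappa_y^2},\qquad \frac\alpha\beta\le\frac{c_2}{\kappa_x\kappa_y^3},\tag{2}
$$

where $\tau_\alpha$ is a mixing time that grows like $\log(1/\alpha)$. It concludes that the squared Wasserstein distance to a unique stationary distribution is $O(e^{-\alpha\mu_xt/8})$, where $\mu_x$ is the stability margin of the slow dynamics. It also shows that the biases are linear in $(\alpha,\beta)$ up to $O(\beta^2)$, and that the slow and fast variances are $O(\alpha)$ and $O(\beta)$. These bounds hide logarithms and polynomials in the problem parameters, and the authors note that the condition numbers in (2) are not optimized. This leaves open how large the stepsizes can be, and what large stepsizes cost.

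**Our Contributions.** We answer both questions.

- **Individual instances (Theorem 3.1).** We identify an *effective drift* $\Delta_\star$, equal to the Schur complement $\Delta$ plus two explicit corrections. Outside a quantified margin, $\Delta_\star$ decides whether (1) converges or diverges. We obtain formulas for the biases and variances that remain accurate when the corrections are as large as the stability margin of $\Delta$. All hidden constants are absolute. We need neither stability of $\Delta$, nor fourth moments, nor a lower bound on $\alpha$.
- **The exact worst case (Theorem 3.2).** Over the problem class of [14], we find the worst rate, both worst biases and both worst variances, up to factors $1+o(1)$.
- **Optimal stepsizes (Theorem 3.3).** We replace (2) by a condition that is necessary and sufficient up to a factor $1+O(1/\kappa_x)$, and we find the stepsizes with the best guaranteed rate.

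For ill-conditioned problems, the orders compare as follows.

| | Sufficient in [14] | This paper (sharp) |
|---|---|---|
| Largest $\beta$ | $1/(\tau_\alpha\kappa_x^2\kappa_y^2)$ | $1/(\tau\kappa_x\kappa_y)$ |
| Largest $\alpha/\beta$ | $1/(\kappa_x\kappa_y^3)$ | $1/(\kappa_x\kappa_y^2)$ |
| Best guaranteed rate | $1/(\tau_\alpha\kappa_x^4\kappa_y^4)$ | $1/(\tau\kappa_x^3\kappa_y^2)$ |

### 1.1 Related Work

**Stationary Behavior of Constant Stepsize SA.** Wasserstein convergence and bias expansions were developed in [7] for stochastic gradient descent and in [11] for Markovian linear stochastic approximation (SA). Gaussian approximations of the stationary law appear in [19, 20]. These works use one timescale. For finite chains, mean-square stability can also be expressed through the spectral radius of a lifted matrix [10]. That criterion is exact, but it does not display the role of conditioning or mixing.

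**Results for TTSA.** For diminishing stepsizes, the covariances, finite-time errors and Gaussian approximation of linear TTSA are studied in [13, 12, 9, 5]. Two recent papers treat constant stepsizes for nonlinear operators, which we do not consider. Lamouri, Baudry and Gast [15] bound the bias and mean-squared error, assuming bounded iterates. Madhusudanarao and Singh [17] expand the bias and approximate the covariance with absolute error $O(\beta^{3/2})$, assuming a localized stationary law. Their error can exceed the slow variance when $\alpha\lesssim\beta^{3/2}$, whereas ours is proportional to $\alpha$. Both papers take stepsizes that are sufficiently small for a fixed problem. For gradient descent-ascent, whose Jacobian has additional structure, thresholds on the stepsize ratio are given in [8, 16]. We know of no earlier matching bounds for (1) in terms of conditioning and mixing.

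**Origin of the Techniques.** Decoupling through a Riccati equation is due to Chang [6], and versions of it are used for TTSA in [13, 12, 15]. Poisson equations and perturbed Lyapunov functions are classical [2, 3]. The noise-induced drift $S$ below is a discrete analogue of the second-order cumulant correction [18], and stabilization by noise goes back to [1]. Coupling trajectories through common noise follows [7, 11, 14]. Our additions are a joint solution of the Poisson and Riccati equations, with errors small enough to preserve leading constants, and the matching instances.

## 2 Problem Setup

Fix a root $(x^*,y^*)$ of $(F,G)$ and let $\theta_t=(x_t-x^*,y_t-y^*)$. Then (1) becomes

$$
\theta_{t+1}=\theta_t-\Gamma\big(A(\xi_t)\theta_t+u(\xi_t)\big),\qquad A(\xi)=J+W(\xi),\qquad \Gamma=\operatorname{diag}(\alpha I,\beta I).\tag{3}
$$

Here $J=(J_{ij})$ and $W=(W_{ij})$ are $2\times2$ block matrices, and $u=(u_1,u_2)$ is the noise at the root. By rescaling the stepsizes we may assume $\|J_{ij}\|\le1$ for all $i,j$.

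**Assumption 1.** The matrix $-J_{22}$ is Hurwitz, and the solution of $J_{22}^\top Q_y+Q_yJ_{22}=I$ satisfies $\|Q_y\|\le1/\mu_y$.

**Assumption 2.** The state space $\Xi$ is countable, and $\xi_{t+1}\sim\mathcal P(\xi_t,\cdot)$ given $(\theta_0,\xi_0,\dots,\xi_t)$. The kernel has a stationary distribution $\pi$, and

$$
\sum_{n\ge1}d(n)\le\tau,\qquad\text{where } d(n):=\sup_{\xi}\sum_{\xi'}|\mathcal P^n(\xi,\xi')-\pi(\xi')|.
$$

Independent data have $\tau=0$. The condition $d(n)\le c_\rho\rho^n$ of [14] allows $\tau=c_\rho\rho/(1-\rho)$.

**Assumption 3.** The functions $W$ and $u$ have mean zero under $\pi$. For all $i,j,\xi$, we have $\|W_{ij}(\xi)\|\le w\le1$ and $\|u_i(\xi)\|\le\sigma$.

The next assumption is used only for the worst-case results. Let $\Delta=J_{11}-J_{12}J_{22}^{-1}J_{21}$.

**Assumption 4.** The matrix $-\Delta$ is Hurwitz, and the solution of $\Delta^\top Q_x+Q_x\Delta=I$ satisfies $\|Q_x\|\le1/\mu_x$.

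As in [14], the condition numbers are $\kappa_y=1/\mu_y$ and $\kappa_x=\kappa_y/\mu_x$. Let $\mu_t$ be the law of $(\theta_t,\xi_t)$, and let $\mathcal P_2$ be the set of laws of $(\theta,\xi)$ with $\mathbb E\|\theta\|^2<\infty$.

**Definition 1.** For $\mu,\nu\in\mathcal P_2$, let

$$
\bar{\mathcal W}_2^2(\mu,\nu)=\inf\mathbb E\big[\mathbf 1\{\xi\ne\xi'\}+\|\theta-\theta'\|^2\big],
$$

where the infimum is over couplings of $\mu$ and $\nu$. The *rate* of (3) is the supremum of all real $r$ for which some $\nu\in\mathcal P_2$ satisfies $\sup_te^{rt}\bar{\mathcal W}_2^2(\mu_t,\nu)<\infty$ for every deterministic initial state. We say that (3) *diverges* if its rate is negative. In that case $\mathbb E\|\theta_t\|^2$ is unbounded for some deterministic initial state.

**Notation.** Norms are Euclidean or operator norms, and $\|f\|_\infty=\sup_\xi\|f(\xi)\|$. We write $\langle a,b\rangle_Q=a^\top Qb$, $\|a\|_Q^2=\langle a,a\rangle_Q$, and $\mathbb V$ for the covariance matrix. For bounded $f$ on $\Xi$, let $\pi\{f\}$ be its mean and $\mathcal Rf=\sum_{n\ge1}(\mathcal P^nf-\pi\{f\})$. Set

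$$
K_0=J_{12}J_{22}^{-1},\qquad H=J_{22}^{-1}J_{21},\qquad N_0=[\,I,\,-K_0\,],\qquad M=\begin{bmatrix}I\\-H\end{bmatrix}.
$$

The tracking error is $\bar y_t=y_t-y^*(x_t)=[H,I]\theta_t$, where $G(x,y^*(x))=0$. The symbols $O(\cdot)$ and $\lesssim$ hide **absolute constants only**. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## 3 Main Results

Put $\varepsilon=\alpha/\beta\le1$ and $k=2\kappa_y$, and define

$$
\begin{gathered}
\eta_0=\beta(1+\tau)k,\qquad \eta=\eta_0+\varepsilon k^2,\\
\ell_1=(1+k)^2(\alpha+\beta)\tau w^2,\qquad \ell_2=\varepsilon k^2(1+k),\qquad \ell=\ell_1+\ell_2 .
\end{gathered}
$$

Our small parameter is $\eta$, which does not involve $\mu_x$. The **effective drift** is

$$
\Delta_\star=\Delta-N_0SM-\varepsilon\Delta K_0H,\qquad S=\pi\{(\mathcal RW)\Gamma W\}=\sum_{n\ge1}\mathbb E_\pi[W(\xi_n)\Gamma W(\xi_0)].\tag{4}
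$$

The first correction comes from the memory of the noise and has norm at most $\ell_1$. The second comes from the lag of $y_t$ behind $y^*(x_t)$ and has norm at most $\ell_2$.

### 3.1 Convergence to a Limit Distribution

Our approximation of the bias is the solution $b=(b_x,b_y)$ of the linear equation

$$
Jb=\pi\{(\mathcal RW)\Gamma g_b\},\qquad g_b(\xi):=u(\xi)+W(\xi)b.\tag{5}
$$

Let $\bar b_y=b_y+Hb_x$ and $\sigma_b=\sigma+w(\|b_x\|+\|b_y\|)$. Let $\Sigma=\sum_{n\in\mathbb Z}\mathbb E_\pi[g_b(\xi_n)g_b(\xi_0)^\top]$ be the long-run covariance of the noise at $b$, and let $\Sigma_{22}$ be its fast block.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. Let $Q$ be a symmetric solution of $\Delta_\star^\top Q+Q\Delta_\star=I$, put $q=\|Q\|$, and suppose that*

$$
\delta:=\eta(1+q\ell)\le c .
$$

*If $-\Delta_\star$ is not Hurwitz, then (3) diverges.*

*If $-\Delta_\star$ is Hurwitz, then $(\theta_t,\xi_t)$ has a unique stationary distribution $\mu$, and $\mu\in\mathcal P_2$. Write $(\theta_\infty,\xi_\infty)\sim\mu$. For every $\mu_0\in\mathcal P_2$ and $t\ge0$,*

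$$
\bar{\mathcal W}_2^2(\mu_t,\mu)\lesssim k^4q\,\big(1+\sigma^2+\mathbb E\|\theta_0\|^2+\mathbb E\|\theta_\infty\|^2\big)\,e^{-(1-C\delta)\alpha t/q}.\tag{6}
$$

*Moreover, (5) has a unique solution, the biases satisfy*

$$
\|\mathbb E[x_\infty]-x^*-b_x\|\lesssim q\,\eta_0\beta\tau w\sigma_b,\qquad
\|\mathbb E[\bar y_\infty]-\bar b_y\|\lesssim(1+q\ell)\,\eta_0\beta\tau w\sigma_b,\tag{7}
$$

*and the variances satisfy*

$$
\begin{aligned}
\operatorname{Tr}\mathbb V(x_\infty)&=\alpha\operatorname{Tr}(QN_0\Sigma N_0^\top)+O\big(\sqrt\delta\;\alpha qk^2(1+\tau)\sigma_b^2\big),\\
\operatorname{Tr}\mathbb V(\bar y_\infty)&=\beta\operatorname{Tr}(Q_y\Sigma_{22})+O\big(\sqrt\delta\;\beta k(1+\tau)\sigma_b^2\big).
\end{aligned}\tag{8}
$$

For a fixed stable instance with $\beta,\varepsilon\to0$, we have $\Delta_\star\to\Delta$. The formulas then reduce to the first-order bias of [14] and the traces of the classical covariances [13, 9]. The new range is that in which $q\ell$ is not small. There the bias need not be approximately linear in the stepsizes, and the slow variance can depend on $\beta$ at leading order.

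### 3.2 Worst-Case Rate, Bias and Variance

Let $\mathcal C$ be the class of all instances, of any dimension, that satisfy Assumptions 1–4 with given $(\mu_x,\mu_y,\tau,w,\sigma)$. We assume $k\ge1$ and $\mu_x\le2(1+k)$, since $\mathcal C$ is otherwise empty. Define the **loads**

$$
\Lambda_1=\frac{2\ell_1}{\mu_x},\qquad\Lambda_2=\frac{2\ell_2}{\mu_x},\qquad\Lambda=\Lambda_1+\Lambda_2 .
$$

**Theorem 3.2.** *Suppose $\Lambda<1$ and $\vartheta:=\eta/(1-\Lambda)\le c$. Then the convergent case of Theorem 3.1 applies to every instance in $\mathcal C$, with $\delta\le\vartheta$ and $q\le1/(\mu_x(1-\Lambda))$. Furthermore,*

$$
\begin{aligned}
\inf_{\mathcal C}\ \mathrm{rate}&=(1+O(\vartheta))\;\alpha\mu_x(1-\Lambda),\\
\sup_{\mathcal C}\|\mathbb E[x_\infty]-x^*\|&=(1+O(\vartheta))\;\frac{2(1+k)(\alpha+\beta)\tau w\sigma}{\mu_x(1-\Lambda_1)},\\
\sup_{\mathcal C}\|\mathbb E[\bar y_\infty]\|&=(1+O(\vartheta))\;\frac{2(\alpha+\beta)\tau w\sigma}{\mu_y(1-\Lambda_1)},\\
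\sup_{\mathcal C}\operatorname{Tr}\mathbb V(x_\infty)&=(1+O(\sqrt\vartheta))\;\frac{\alpha(1+2\tau)(1+k)^2\sigma^2}{\mu_x(1-\Lambda)(1-\Lambda_1)^2},\\
\sup_{\mathcal C}\operatorname{Tr}\mathbb V(\bar y_\infty)&=(1+O(\sqrt\vartheta))\;\frac{\beta(1+2\tau)\sigma^2}{\mu_y(1-\Lambda_1)^2}.
\end{aligned}
$$

*The instance of Section 4.1, which does not depend on $(\alpha,\beta)$, attains all five values to the stated accuracy.*

Both loads slow down convergence and inflate the slow variance. Only the memory load $\Lambda_1$ inflates the biases and the fast variance.

**Remark 1.** Condition (2) makes both $\eta$ and $\Lambda$ small, and Theorems 3.1 and 3.2 then imply [14, Theorem 3.3]. See Appendix B.4.

### 3.3 Stepsize Selection and Extrapolation

We now take $w=1$, the noise level allowed in [14]. The next result covers all stepsizes, with no smallness assumption.

**Theorem 3.3.** *Let $w=1$, $\tau\ge1$, $\kappa_x\ge C$ and $0<\alpha\le\beta$.*

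1. *If $\Lambda\le1-C/\kappa_x$, then Theorem 3.2 applies, with $\vartheta\le1/(2\kappa_x(1-\Lambda))$.*
2. *If $\Lambda\ge1+C/\kappa_x$, then some instance in $\mathcal C$ diverges.*
3. *The best guaranteed rate is*
$$
\sup_{0<\alpha\le\beta}\ \inf_{\mathcal C}\ \mathrm{rate}=\big(1+O(1/\kappa_x)\big)\,\frac{\mu_x^3}{108\,\tau k^2(1+k)^3}=\Theta\Big(\frac1{\tau\kappa_x^3\kappa_y^2}\Big).
$$
*The stepsizes with $\Lambda_1=\Lambda_2=1/3$ attain it to this accuracy.*

When $\kappa_y$ is also large, the boundary $\Lambda=1$ becomes $8\beta\tau\kappa_x\kappa_y+16\varepsilon\kappa_x\kappa_y^2=1+o(1)$.

**Remark 2.** The extrapolation of [14] subtracts the run at $(2\alpha,2\beta)$ from twice the run at $(\alpha,\beta)$. Doubling both stepsizes doubles $\Lambda_1$ and preserves $\Lambda_2$. Fix the loads with $\Lambda_1>0$ and $2\Lambda_1+\Lambda_2<1$, and let $\eta\to0$. By Appendix B.2, the slow bias of the instance in Section 4.1 is asymptotically $\Lambda_1/(1-\Lambda_1)$ times a vector independent of the stepsizes. Extrapolation therefore multiplies this bias by $-2\Lambda_1/(1-2\Lambda_1)$, and makes it larger when $\Lambda_1>1/4$.

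## 4 Examples

Both examples use the chain on $\{-1,1\}$ that flips with probability $1/(2+2\tau)$. With $\rho=\tau/(1+\tau)$, it has $d(n)=\rho^n$. Hence Assumption 2 holds, and $\mathcal R\xi=\tau\xi$.

### 4.1 The Extremal Instance

Let $x\in\mathbb R\times\mathbb C$ and $y\in\mathbb C^2$, viewed as real Euclidean spaces, and let $\iota:\mathbb R\times\mathbb C\to\mathbb C^2$ be the inclusion. Put $h=\mu_x/(2+2k)$ and $\omega=h+i\sqrt{1-h^2}$. Define

$$
\Omega(y_1,y_2)=(\operatorname{Re}(\omega y_1),\,\omega y_2),\qquad R(y_1,y_2)=(-\bar\omega y_2,\,y_1),\qquad e_2=(0,1)\in\mathbb C^2 .
$$

With $p=\begin{bmatrix}-\Omega\\ I\end{bmatrix}$ and $r=[\,\iota,\ I\,]$, the instance is

$$
J=\begin{bmatrix}\Omega\iota&\Omega\\-\iota&I/k\end{bmatrix},\qquad W(\xi)=\xi w\,pRr,\qquad u(\xi)=\xi\sigma\,pe_2 .\tag{9}
$$

The maps $\iota,\Omega,R$ have norm one. Also $\Delta=(1+k)\operatorname{diag}(h,\omega)$, $Q_x=I/\mu_x$ and $Q_y=I/\mu_y$. So the instance belongs to $\mathcal C$.

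Its real slow coordinate accumulates the largest possible bias. Its complex slow coordinate rotates, which maximizes the effect of lag. The map $R$ exchanges the two parts, so that the bias of the first feeds noise into the second.

### 4.2 Convergence with an Unstable Schur Complement

Let $x,y$ be scalars, $\tau\ge1$, $J=\operatorname{diag}(-a,1)$ with $a>0$, and $W(\xi)=\xi\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Then $\Delta=-a$, while $\Delta_\star=\beta\tau-a$. If $\beta\tau=2a$ and $\varepsilon\le a$, then $\delta\lesssim a$. For small $a$, Theorem 3.1 gives geometric convergence, although the noise-free iteration diverges.

## 5 Analysis

We outline the arguments here. Complete proofs are in the appendices.

### 5.1 Proof Outline of Theorem 3.1

The tracking error and the noise memory both act on $x_t$ at leading order, so we absorb them into a change of variables. We find matrices $K,D$ and a bounded function $\Psi$ such that the difference $\phi_t$ of two trajectories with common noise satisfies

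$$
\mathbb E[Z_{t+1}\mid\phi_0,\xi_0,\dots,\xi_{t-1}]=(I-\alpha D)Z_t,\qquad Z_t=\big([I,-\varepsilon K]-\alpha\Psi(\xi_{t-1})\big)\phi_t .
$$

This identity has no remainder, and $D=\Delta_\star+O(\eta\ell)$. It gives divergence and upper bounds on the rate.

For convergence, we use $\|Z_t\|_Q^2$ with its term quadratic in $\Psi$ deleted. The one-step error is then proportional to $1+\tau$ rather than $(1+\tau)^2$. Adding a similar potential for the tracking error, with weight $\varepsilon/k^2$, gives a contraction. At stationarity, the same two descent formulas give the variances.

### 5.2 Proof Outline of Theorems 3.2 and 3.3

The guarantees follow from $\|\Delta_\star-\Delta\|\le\ell$. For the instance (9), we compute $\Delta_\star$, $b$ and $\Sigma$ and find that they match these guarantees. Stepsizes for which $\eta$ is not small are ruled out by two instances whose mean recursions can be analyzed exactly.

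## Appendix A. Technical Lemmas

The lemmas of this section are proved in Appendix C. From Lemma A.2 on, they assume Assumptions 1–3 and $\eta\le c$.

**Lemma A.1.** *Let $X$ be symmetric with $B^\top X+XB=Y\succ0$. Then $B$ has no eigenvalue on the imaginary axis, and $-B$ is Hurwitz if and only if $X\succ0$. In that case $X=\int_0^\infty e^{-tB^\top}Ye^{-tB}dt$, which is monotone in $Y$. If $Y=I$, then $\|B^{-1}\|\le2\|X\|$, and $X\succ0$ implies $X\succeq I/(2\|B\|)$.*

We use the following consequences of Lemma A.1 and the definitions without comment:

$$
\begin{gathered}
k\ge1,\qquad \|J_{22}^{-1}\|,\|K_0\|,\|H\|\le k,\qquad \tfrac12I\preceq Q_y\preceq\tfrac k2I,\qquad\|\Delta\|\le1+k,\qquad\|A\|_\infty\le4,\\
\ell\le8k\eta,\qquad\|S\|\le4\beta\tau w^2,\qquad\|\mathcal Rf\|_\infty\le\tau\|f\|_\infty,\qquad N_0J=[\Delta,0],\qquad JM=\begin{bmatrix}\Delta\\0\end{bmatrix}.
\end{gathered}
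$$

**Lemma A.2.** *If both blocks of a vector function $g$ are bounded by $\gamma$, then both blocks of $\pi\{(\mathcal RW)\Gamma g\}$ are bounded by $(\alpha+\beta)\tau w\gamma$. Moreover, $\|\Delta_\star-\Delta\|\le\ell$.*

The next lemma concerns recursions with an arbitrary bounded forcing $g$:

$$
\phi_{t+1}=\phi_t-\Gamma\big(A(\xi_t)\phi_t+g(\xi_t)\big),\qquad\mathbb E\|\phi_0\|^2<\infty.\tag{10}
$$

Let $\mathcal F_t$ be generated by $(\phi_0,\xi_0,\dots,\xi_t)$. The chain is exogenous as in Assumption 2, and $\phi_t$ is $\mathcal F_{t-1}$-measurable for $t\ge1$.

**Lemma A.3 (corrector).** *Let $N$ be a matrix for which $NJ$ is defined, and let $B$ be a square matrix with as many rows as $N$ and $\|B\|\le\beta$. There is a bounded matrix function $\Psi$, continuous in $(N,B)$, such that*

$$
\|\Psi\|_\infty\lesssim\tau w\|N\|,\qquad\|\Psi-N\mathcal RW\|_\infty\lesssim\beta(1+\tau)\tau w\|N\|,\tag{11}
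$$

*with the following property. Given (10), put*

$$
T=\pi\{\Psi\Gamma W\},\qquad f_t=N\big(A(\xi_t)\phi_t+g(\xi_t)\big),\qquad\psi_t=\Psi(\xi_{t-1})\phi_t+\mathcal R[(N-\Psi\Gamma)g](\xi_{t-1}).
$$

*Then for $t\ge1$,*

$$
\mathbb E[f_t+\psi_{t+1}-\psi_t\mid\mathcal F_{t-1}]=\big(NJ-T-B\Psi(\xi_{t-1})\big)\phi_t+\pi\{(N-\Psi\Gamma)g\}.\tag{12}
$$

**Lemma A.4 (slow coordinate).** *There are matrices $K,D$ with*

$$
\|K\|\le2k,\qquad\|D\|\le3k,\qquad\|K-K_0\|\lesssim\ell,\qquad\|D-\Delta_\star\|\lesssim\eta\ell,
$$

*such that Lemma A.3 with $N=[I,-K]$ and $B=\alpha D$ gives $NJ-T=D\,[I,-\varepsilon K]$.*

**Lemma A.5.** *Assume the hypotheses of Theorem 3.1 with $Q\succ0$. If $(J-S)\phi=e$, where $\phi=(\phi_x,\phi_y)$, then*

$$
\|\phi_x\|\lesssim qk\|e\|,\qquad\|\phi_y+H\phi_x\|\lesssim k(1+q\ell)\|e\|,\qquad\|\phi\|\lesssim qk^2\|e\|.
$$

*In particular, $J-S$ is invertible.*

## Appendix B. Proof of Main Theorems

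### B.1 Proof of Theorem 3.1

#### B.1.1 Slow and Fast Coordinates

Take $K,D$ from Lemma A.4. For a solution of (10), define

$$
z_t=[I,-\varepsilon K]\phi_t,\qquad v_t=[H,I]\phi_t .
$$

Let $\Psi,T,f_t,\psi_t$ be given by Lemma A.3 with $N=[I,-K]$ and $B=\alpha D$. Let $\Psi',T',f'_t,\psi'_t$ be given by it with $N'=[\varepsilon H,I]$ and $B=0$. Then

$$
z_{t+1}=z_t-\alpha f_t,\qquad v_{t+1}=v_t-\beta f'_t .
$$

We have $\phi_y=v-H\phi_x$ and $\phi_x=z+\varepsilon K(v-H\phi_x)$. Since $\varepsilon k^2\le c$, it follows that

$$
\|\phi_t\|\lesssim k\|z_t\|+\|v_t\|.\tag{13}
$$

#### B.1.2 Divergence

We first show, using only $\eta\le c$, that

$$
\mathrm{rate}\le-2\log\operatorname{spr}(I-\alpha D),\tag{14}
$$

where $\operatorname{spr}$ is the spectral radius. Run (3) with common noise from $\theta_0=(a,0)$ and from $\theta_0'=0$, with $\xi_0$ fixed. The difference $\phi_t$ solves (10) with $g=0$. Put $Z_t=z_t-\alpha\psi_t$. By (12) and Lemma A.4,

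$$
\mathbb E[Z_{t+1}\mid\mathcal F_{t-1}]=z_t-\alpha(\psi_t+Dz_t-\alpha D\psi_t)=(I-\alpha D)Z_t .
$$

Also $Z_{t+1}=L(\xi_t)\phi_t$, where $L=([I,-\varepsilon K]-\alpha\Psi)(I-\Gamma A)=[I,0]+O(\eta)$. Hence $Z_1$ can be any vector. We choose $a$ so that $\limsup_t\|\mathbb EZ_t\|^{1/t}=\operatorname{spr}(I-\alpha D)$.

Let $(\theta^\circ,\xi^\circ)\sim\nu\in\mathcal P_2$. Applying Cauchy–Schwarz under any coupling gives

$$
\|\mathbb E[L(\xi_t)\theta_t]-\mathbb E[L(\xi^\circ)\theta^\circ]\|\le\|L\|_\infty\big(1+2\|\theta^\circ\|_{L^2}\big)\bar{\mathcal W}_2(\mu_t,\nu).
$$

The same holds for the second run. So $\|\mathbb EZ_{t+1}\|$ is at most a fixed multiple of $\bar{\mathcal W}_2(\mu_t,\nu)+\bar{\mathcal W}_2(\mu'_t,\nu)$, which proves (14).

Under the hypotheses of the theorem, Lemma A.4 gives

$$
D^\top Q+QD=I+O(\delta)\succ0.\tag{15}
$$

If $-\Delta_\star$ is not Hurwitz, then $Q$ is not positive definite. By Lemma A.1, $D$ then has an eigenvalue with negative real part, and (14) gives divergence.

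From now on $-\Delta_\star$ is Hurwitz. Since $\|\Delta_\star\|\le3k$, we have $Q\succeq I/(6k)$.

#### B.1.3 Descent Formulas

For $t\ge1$, define

$$
\begin{aligned}
\mathcal E^x_t&=\langle z_t,z_t-2\alpha\psi_t\rangle_Q,&\qquad\mathcal N^x_t&=\alpha\,\mathbb E\langle f_t,f_t+2\psi_{t+1}\rangle_Q,\\
\mathcal E^y_t&=\langle v_t,v_t-2\beta\psi'_t\rangle_{Q_y},&\qquad\mathcal N^y_t&=\beta\,\mathbb E\langle f'_t,f'_t+2\psi'_{t+1}\rangle_{Q_y}.
\end{aligned}
$$

Put $\chi=\alpha qk^2(1+\tau)=q\varepsilon k\eta_0$, so that $k^2\chi\le q\ell\eta_0\le\delta$. We have $\|f_t\|\lesssim k(\|\phi_t\|+\|g\|_\infty)$ and $\|\psi_{t+1}\|\lesssim k\tau(\|\phi_t\|+\|g\|_\infty)$. The same bounds hold for $f'_t$ and $\psi'_{t+1}$ without the factor $k$. Therefore

$$
|\mathcal N^x_t|\lesssim\chi\big(\mathbb E\|\phi_t\|^2+\|g\|_\infty^2\big),\qquad|\mathcal N^y_t|\lesssim\eta_0\big(\mathbb E\|\phi_t\|^2+\|g\|_\infty^2\big).\tag{16}
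$$

Expanding $z_{t+1}=z_t-\alpha f_t$ gives the exact identity

$$
\mathcal E^x_{t+1}-\mathcal E^x_t=-2\alpha\langle z_t,f_t+\psi_{t+1}-\psi_t\rangle_Q+\alpha^2\langle f_t,f_t+2\psi_{t+1}\rangle_Q,
$$

and likewise for $\mathcal E^y$. Suppose that $g=0$ or $\mathbb E\phi_t=0$. Then the constant term in (12) contributes nothing in expectation. We apply (12) and (15), together with $|\langle z_t,\alpha D\Psi\phi_t\rangle_Q|\lesssim\chi\|\phi_t\|^2$, to obtain

$$
\alpha^{-1}\mathbb E[\mathcal E^x_{t+1}-\mathcal E^x_t]=-(1+O(\delta))\,\mathbb E\|z_t\|^2+O(\chi\,\mathbb E\|\phi_t\|^2)+\mathcal N^x_t.\tag{17}
$$

For the fast coordinate,

$$
N'J-T'=J_{22}[H,I]+\varepsilon H[J_{11},J_{12}]-T'=J_{22}[H,I]+O(\eta/k).
$$

Since $\|Q_y\|\le k/2$, this gives

$$
\beta^{-1}\mathbb E[\mathcal E^y_{t+1}-\mathcal E^y_t]=-\mathbb E\|v_t\|^2+O\big(\eta\,\mathbb E[\|v_t\|\|\phi_t\|]\big)+\mathcal N^y_t.\tag{18}
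$$

#### B.1.4 Contraction

**Lemma B.1.** *Let $\lambda=(1-C\delta)\alpha/q$. If $g=0$, then for every joint law of $(\phi_0,\xi_0)$,*

$$
\mathbb E\|\phi_t\|^2\lesssim k^4q\,e^{-\lambda t}\,\mathbb E\|\phi_0\|^2 .
$$

*Proof.* Define

$$
U_t=\|z_t\|^2+k^{-2}\|v_t\|^2,\qquad V_t=\mathcal E^x_t+\varepsilon k^{-2}\mathcal E^y_t,\qquad V^\circ_t=\|z_t\|_Q^2+\varepsilon k^{-2}\|v_t\|_{Q_y}^2 .
$$

By (13), $\|\phi_t\|^2\lesssim k^2U_t$. Hence (16)–(18) give

$$
\mathbb E[V_{t+1}-V_t]=-\alpha(1+O(\delta))\,\mathbb EU_t .
$$

The bounds on $Q$ and $Q_y$ give $\varepsilon U_t/2\le V_t^\circ\le qU_t$. Moreover,

$$
\alpha^2\|\psi_t\|_Q^2+\varepsilon k^{-2}\beta^2\|\psi'_t\|_{Q_y}^2\lesssim\varepsilon\big(\beta\tau k^2\chi+k\beta^2\tau^2\big)U_t\lesssim\delta^2V^\circ_t .
$$

By Cauchy–Schwarz, $V_t=(1+O(\delta))V_t^\circ$. Thus $\mathbb EV_{t+1}\le(1-\lambda)\mathbb EV_t$. Since $V_1\lesssim q\|\phi_0\|^2$ and $Q\succeq I/(6k)$,

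$$
\mathbb E\|z_t\|^2\lesssim kq\,e^{-\lambda t}\,\mathbb E\|\phi_0\|^2.\tag{19}
$$

We treat $v_t$ separately, to avoid a factor $1/\varepsilon$. From $|\mathcal E^y_t-\|v_t\|_{Q_y}^2|\lesssim\eta\|v_t\|\|\phi_t\|$ and (13),

$$
\tfrac14\|v_t\|^2-k^2\|z_t\|^2\le\mathcal E^y_t\le k\|v_t\|^2+k^2\|z_t\|^2.\tag{20}
$$

By (13) and (16), the right side of (18) is at most $-\frac12\mathbb E\|v_t\|^2+k^2\mathbb E\|z_t\|^2$. Therefore

$$
\mathbb E\mathcal E^y_{t+1}\le\Big(1-\frac\beta{2k}\Big)\mathbb E\mathcal E^y_t+2\beta k^2\,\mathbb E\|z_t\|^2 .
$$

We have $\lambda\le6\alpha k\le\beta/(4k)$, $\mathcal E^y_1\lesssim k^3\|\phi_0\|^2$ and $kq\ge1/6$. Iterating with (19) gives $\mathbb E\mathcal E^y_t\lesssim k^4qe^{-\lambda t}\mathbb E\|\phi_0\|^2$. Now (13), (19) and (20) prove the lemma. ∎

#### B.1.5 Distributional Convergence

Let $(\xi_t)_{t\in\mathbb Z}$ be stationary. By Lemma B.1, the series

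$$
\theta_t=-\sum_{j<t}(I-\Gamma A(\xi_{t-1}))\cdots(I-\Gamma A(\xi_{j+1}))\,\Gamma u(\xi_j)
$$

converges in $L^2$. It is a stationary solution of (3) that depends only on past noise. So the law $\mu\in\mathcal P_2$ of $(\theta_t,\xi_t)$ is invariant.

Let $\nu_t^{\pi_0}$ be the law at time $t$ when $\theta_0=0$ and $\xi_0\sim\pi_0$. Let $a_t$ be the supremum of $\bar{\mathcal W}_2(\nu_t^{\pi_0},\nu_t^{\pi_0'})$ over point masses $\pi_0,\pi_0'$. For general $\pi_0,\pi_0'$, a maximal coupling of the initial states gives

$$
\bar{\mathcal W}_2^2(\nu_t^{\pi_0},\nu_t^{\pi_0'})\le\tfrac12\|\pi_0-\pi_0'\|_1\,a_t^2.\tag{21}
$$

If $\mu_0$ has $\xi$-marginal $\pi_0$, then common noise and Lemma B.1 give

$$
\bar{\mathcal W}_2(\mu_t,\nu_t^{\pi_0})\lesssim k^2\sqrt q\,e^{-\lambda t/2}\|\theta_0\|_{L^2}.\tag{22}
$$

Put $n_0=\lfloor4\tau\rfloor+1$. Since $d(n)$ is nonincreasing, $d(n_0)\le\tau/n_0\le1/4$. Since $\beta n_0\lesssim\eta$, a trajectory started at zero satisfies $\|\theta_t\|\le\sigma$ for $t\le n_0$. In particular $a_t\le1+2\sigma$ for these $t$. Restarting at time $n_0$ and applying (21) and (22) yields

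$$
a_{t+n_0}\le\tfrac12a_t+O\big(k^2\sqrt q\,\sigma e^{-\lambda t/2}\big).
$$

Since $\lambda n_0\lesssim\eta$, we have $e^{\lambda n_0/2}\le3/2$. Induction gives $a_t\lesssim k^2\sqrt q\,(1+\sigma)e^{-\lambda t/2}$.

Applying (22) to both $\mu_0$ and $\mu$, and then (21), proves (6). In particular, every deterministic start converges weakly to $\mu$. By bounded convergence, $\mu$ is the only invariant probability measure.

#### B.1.6 Bias Characterization

Equation (5) reads $(J-S)b=\pi\{(\mathcal RW)\Gamma u\}$, so it has a unique solution by Lemma A.5. Let $\bar\theta=\mathbb E\theta_\infty$ and $\bar\sigma=\sigma+w\|\bar\theta\|$.

Apply Lemma A.3 to the stationary process with $N=I$, $B=0$ and $g=u$, and call the corrector $\Psi_I$. The left side of (12) has mean zero, because $\Gamma f_t=\theta_t-\theta_{t+1}$. Hence

$$
J\bar\theta=\pi\{\Psi_I\Gamma(u+W\bar\theta)\}.\tag{23}
$$

Subtracting (5) gives $(J-S)(\bar\theta-b)=e$, where

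$$
e=\pi\{(\Psi_I-\mathcal RW)\Gamma(u+W\bar\theta)\},\qquad\|e\|\lesssim(\eta_0/k)\,\beta\tau w\bar\sigma
$$

by (11). Lemma A.5 gives $w\|\bar\theta-b\|\lesssim q\ell\eta_0\bar\sigma\le\delta\bar\sigma$. Therefore $\bar\sigma\lesssim\sigma_b$, and the first two bounds of Lemma A.5 prove (7). Using (23), we also obtain

$$
w\|\bar\theta-b\|+\|J\bar\theta\|\lesssim\delta\sigma_b.\tag{24}
$$

#### B.1.7 Variances

The stationary process $\phi_t=\theta_t-\bar\theta$ has mean zero and solves (10) with $g=u+A\bar\theta$. By (24), $\|g-g_b\|_\infty\lesssim\delta\sigma_b$.

Let $\mathsf Z,\mathsf V,\Phi$ denote $\mathbb E\|z_t\|^2$, $\mathbb E\|v_t\|^2$, $\mathbb E\|\phi_t\|^2$. The left sides of (17) and (18) vanish, so

$$
(1+O(\delta))\mathsf Z=\mathcal N^x+O(\chi\Phi),\qquad\mathsf V=\mathcal N^y+O\big(\eta\sqrt{\mathsf V\Phi}\big).\tag{25}
$$

By (16), $\mathsf Z\lesssim\chi(\Phi+\sigma_b^2)$ and $\mathsf V\lesssim\eta^2\Phi+\eta_0(\Phi+\sigma_b^2)$. By (13), $\Phi\lesssim\delta\Phi+\eta_0(1+q\ell)\sigma_b^2$. Consequently,

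$$
\Phi\lesssim\eta_0(1+q\ell)\sigma_b^2\le\delta\sigma_b^2,\qquad\eta^2\Phi\lesssim\delta^2\eta_0\sigma_b^2,\qquad\mathsf Z\lesssim\chi\sigma_b^2,\qquad\mathsf V\lesssim\eta_0\sigma_b^2 .
$$

Substituting in (25) gives $\mathsf Z=\mathcal N^x+O(\delta\chi\sigma_b^2)$ and $\mathsf V=\mathcal N^y+O(\delta\eta_0\sigma_b^2)$.

Next, $\|N-N_0\|+\|\Psi\Gamma\|_\infty\lesssim k\eta$. With errors measured in $L^2$, this gives

$$
f_t=N_0g_b(\xi_t)+O(\sqrt\delta\,k\sigma_b),\qquad\psi_{t+1}=N_0\mathcal Rg_b(\xi_t)+O(\sqrt\delta\,k\tau\sigma_b).
$$

By the definition of $\Sigma$,

$$
\pi\{\langle N_0g_b,\,N_0g_b+2N_0\mathcal Rg_b\rangle_Q\}=\operatorname{Tr}(QN_0\Sigma N_0^\top).\tag{26}
$$

Thus $\mathcal N^x=\alpha\operatorname{Tr}(QN_0\Sigma N_0^\top)+O(\sqrt\delta\chi\sigma_b^2)$.

Similarly, $\|N'-[0,I]\|+\|\Psi'\Gamma\|_\infty\lesssim\eta$. The same expansions therefore hold for $f'_t$ and $\psi'_{t+1}$, with $[0,I]$ in place of $N_0$ and without the factor $k$. Thus $\mathcal N^y=\beta\operatorname{Tr}(Q_y\Sigma_{22})+O(\sqrt\delta\eta_0\sigma_b^2)$. Since $\mathsf V=\operatorname{Tr}\mathbb V(\bar y_\infty)$, the second line of (8) follows.

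Finally, $x_t-\mathbb Ex_t-z_t=\varepsilon K(y_t-\mathbb Ey_t)$. Its second moment is at most $4\varepsilon^2k^2\Phi$. This is $O(\delta\chi\sigma_b^2)$, because $\chi\ge\varepsilon\eta_0/6$. Hence $\operatorname{Tr}\mathbb V(x_\infty)=\mathsf Z+O(\sqrt\delta\chi\sigma_b^2)$, which proves the first line of (8). ∎

### B.2 Proof of Theorem 3.2

Write $\hat\sigma=\sigma/(1-\Lambda_1)$.

#### B.2.1 Guarantees for Every Instance

By Lemma A.2, $\Delta_\star^\top Q_x+Q_x\Delta_\star\succeq(1-\Lambda)I$. By Lemma A.1, $-\Delta_\star$ is Hurwitz and $Q\preceq Q_x/(1-\Lambda)$. Therefore

$$
q\le\frac1{\mu_x(1-\Lambda)},\qquad\delta\le\eta\Big(1+\frac\Lambda{2(1-\Lambda)}\Big)\le\vartheta .
$$

Theorem 3.1 applies, and (6) gives the lower bound on the rate.

Both blocks of $g_b$ are bounded by $\sigma_b$. We have $\Delta b_x=N_0Jb$ and $J_{22}\bar b_y=[0,I]Jb$. So (5) and Lemma A.2 give

$$
\|b_x\|\le\frac{2(1+k)}{\mu_x}(\alpha+\beta)\tau w\sigma_b,\qquad\|\bar b_y\|\le k(\alpha+\beta)\tau w\sigma_b .
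$$

It follows that

$$
\sigma_b\le\sigma+w(1+k)\|b_x\|+w\|\bar b_y\|\le\sigma+(\Lambda_1+2\eta)\sigma_b,
$$

and hence $\sigma_b\le(1+O(\vartheta))\hat\sigma$. By (26) and its fast analogue,

$$
\operatorname{Tr}(QN_0\Sigma N_0^\top)\le q(1+2\tau)(1+k)^2\sigma_b^2,\qquad\operatorname{Tr}(Q_y\Sigma_{22})\le(1+2\tau)\sigma_b^2/\mu_y .
$$

The errors in (7) are $O(\vartheta)$ times the claimed biases, and those in (8) are $O(\sqrt\vartheta)$ times the claimed variances. This proves the four upper bounds.

#### B.2.2 Rate of the Extremal Instance

This step uses only $\eta\le c$ and allows any $\Lambda$. For the instance (9), $K_0=k\Omega$ and $H=-k\iota$. Thus

$$
N_0p=-(1+k)\Omega,\qquad rM=(1+k)\iota,\qquad r\Gamma p=\beta I-\alpha\iota\Omega=(\alpha+\beta)(I+O(\varepsilon)).
$$

We have $S=\tau w^2pR(r\Gamma p)Rr$. Since $R^2=-\bar\omega I$, we also have $\Omega R^2\iota=-I$. Hence

$$
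N_0SM=\ell_1(I+O(\varepsilon)),\qquad-\varepsilon\Delta K_0H=\ell_2\operatorname{diag}(h^2,\omega^2).
$$

Now $|\omega^2+1|=2h$ and $\ell_2h\le\eta\mu_x$. By Lemma A.4, both $\Delta_\star$ and $D$ are therefore within $O(\eta\mu_x(1+\Lambda))$ of

$$
\Delta_\circ=\operatorname{diag}\Big(\frac{\mu_x}2(1-\Lambda_1),\ \ \frac{\mu_x}2(1-\Lambda)+i(1+k)\sqrt{1-h^2}\Big).\tag{27}
$$

As a real $3\times3$ matrix, $\Delta_\circ$ is normal. Along the segment from $\Delta_\circ$ to $D$, the eigenvalues therefore stay in the three discs of radius $\|D-\Delta_\circ\|$ around those of $\Delta_\circ$. By continuity, each connected component of the union of these discs contains an eigenvalue of $D$.

So $D$ has an eigenvalue with real part $s=\frac{\mu_x}2\big(1-\Lambda+O(\eta(1+\Lambda))\big)$. We have $\operatorname{spr}(I-\alpha D)\ge1-\alpha s$ and $|\alpha s|\le3\alpha k\le3\eta$. By (14),

$$
\mathrm{rate}\le\alpha\mu_x\big(1-\Lambda+O(\eta(1+\Lambda))\big).\tag{28}
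$$

When $\Lambda<1$, this matches the guarantee.

#### B.2.3 Bias and Variance of the Extremal Instance

We have $g_b(\xi)=\xi p\hat g$ with $\hat g=\sigma e_2+wRrb$. Equation (5) becomes $Jb=pm$, where $m=\tau wR(r\Gamma p)\hat g$. Solving it gives

$$
b_x=-(1+k)\Delta^{-1}\Omega m,\qquad\bar b_y=km,\qquad rb=(1+k)\iota b_x+km .
$$

Substituting in the definition of $\hat g$ yields

$$
\hat g=\sigma e_2+(Y+O(\eta))\hat g,\qquad Y=-\ell_1R\iota\Delta^{-1}\Omega R .
$$

Since $\|\Delta^{-1}\|=2/\mu_x$, we have $\|Y\|\le\Lambda_1$. Since $\Omega Re_2=(-1,0)$, we have $Ye_2=\Lambda_1e_2$. A Neumann series now gives $\hat g=\hat\sigma(e_2+O(\vartheta))$. Consequently,

$$
b_x=\frac{2(1+k)}{\mu_x}(\alpha+\beta)\tau w\hat\sigma\,\big((1,0)+O(\vartheta)\big),\qquad\|\bar b_y\|=(1+O(\vartheta))\,k(\alpha+\beta)\tau w\hat\sigma .
$$

By (7), both biases attain the claimed values.

Next, $\Sigma=(1+2\tau)\,p\hat g\hat g^\top p^\top$. Therefore

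$$
\operatorname{Tr}(Q_y\Sigma_{22})=\frac{(1+2\tau)\|\hat g\|^2}{\mu_y},\qquad\operatorname{Tr}(QN_0\Sigma N_0^\top)=(1+2\tau)(1+k)^2\|\Omega\hat g\|_Q^2 .
$$

Let $Q_\circ=\mu_x^{-1}\operatorname{diag}\big((1-\Lambda_1)^{-1},(1-\Lambda)^{-1}\big)$. By (27), $\Delta_\star^\top Q_\circ+Q_\circ\Delta_\star=I+O(\vartheta)$. Lemma A.1 then gives $Q\succeq(1-O(\vartheta))Q_\circ$. Since $\Omega e_2=(0,\omega)$,

$$
\|\Omega\hat g\|_Q^2\ge(1-O(\vartheta))\frac{\hat\sigma^2}{\mu_x(1-\Lambda)} .
$$

By (8), both variances attain the claimed values. ∎

### B.3 Proof of Theorem 3.3

Since $w=1$, $\tau\ge1$ and $\kappa_x=k/(2\mu_x)$,

$$
\eta\le2\beta\tau k+\varepsilon k^2\le\frac{2\ell}{1+k}\le\frac\Lambda{2\kappa_x},\qquad h\le\frac1{4\kappa_x}.\tag{29}
$$

Part 1 follows immediately.

For part 2, fix an absolute constant $c_0>0$ so small that, whenever $\eta\le c_0$, (28) holds with error term at most $(1+\Lambda)/4$. At least one of the following three cases occurs.

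**Case (i): $\eta\le c_0$.** If $\Lambda\ge2$, the right side of (28) is negative. If $1+C/\kappa_x\le\Lambda\le2$, its error term is $O(1/\kappa_x)$ by (29), so it is again negative for large $C$. Thus the instance (9) diverges.

**Case (ii): $\varepsilon k^2>c_0/2$.** Take $x,y\in\mathbb C$, no noise, and $J=\begin{bmatrix}\omega&\omega\\-1&1/k\end{bmatrix}$. Then $\Delta=(1+k)\omega$, and the instance lies in $\mathcal C$. The complex matrix $\Gamma J/\beta$ has trace $\mathsf t=\varepsilon\omega+1/k$ and determinant $\mathsf d=\varepsilon(1+1/k)\omega$.

Suppose both of its eigenvalues $a_j+is_j$ have $a_j\ge0$. By Cauchy–Schwarz,

$$
(\operatorname{Im}\mathsf d)^2=(a_1s_2+a_2s_1)^2\le(a_1+a_2)(a_1s_2^2+a_2s_1^2)\le\operatorname{Re}\mathsf t\cdot\operatorname{Re}(\mathsf t\bar{\mathsf d}).
$$

This says that $\varepsilon(1+1/k)(1-h^2)\le(\varepsilon h+1/k)(\varepsilon+h/k)$. Rearranging gives

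$$
1\le\varepsilon h+h^2(1+2/k)+\frac h{\varepsilon k^2}\le h\,(4+2/c_0),
$$

which contradicts (29) for large $\kappa_x$. Hence $\operatorname{spr}(I-\Gamma J)>1$, and the instance diverges.

**Case (iii): $\beta\tau k>c_0/4$.** Take $x\in\mathbb R$, $y\in\mathbb R^3$, the root at the origin, $u=0$, and the two-state chain of Section 4. Let

$$
J_{11}=h,\quad J_{12}=(h,-\sqrt{1-h^2},0),\quad J_{21}=(-1,0,0)^\top,\quad J_{22}=I/k,\quad W_{22}(\xi)y=\xi\,(0,y_3,y_1),
$$

and let the other blocks of $W$ vanish. Then $\Delta=\mu_x/2$, and the instance lies in $\mathcal C$.

The moments $(m_0,m_1,m_2,m_3)=\mathbb E[(x_t,\,y_{t,1},\,y_{t,2},\,\xi_ty_{t,3})]$ obey the closed recursion

$$
\begin{aligned}
m_0^+&=m_0-\alpha\big(hm_0+hm_1-\sqrt{1-h^2}\,m_2\big),&\qquad m_1^+&=m_1-\beta(m_1/k-m_0),\\
m_2^+&=m_2-\beta(m_2/k+m_3),&\qquad m_3^+&=\rho\big(m_3-\beta(m_3/k+m_1)\big).
\end{aligned}
$$

Put $a(\zeta)=(\zeta-1)/\beta+1/k$. A number $\zeta\ge1$ is an eigenvalue of this recursion, with a real eigenvector having $m_0=1$, if

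$$
\frac{\zeta-1}\alpha+h+\frac h{a(\zeta)}-\frac{\sqrt{1-h^2}}{a(\zeta)^2\,a(\zeta/\rho)}=0 .
$$

The left side is continuous on $[1,\infty)$ and tends to $+\infty$. We have $a(1/\rho)=1/(\beta\tau)+1/k\le k(1+4/c_0)$. So at $\zeta=1$ the left side is at most

$$
2kh-\frac{k\sqrt{1-h^2}}{1+4/c_0},
$$

which is negative for large $\kappa_x$. Hence there is a root $\zeta>1$. Starting from its eigenvector with $\xi_0=1$ gives $\mathbb Ex_t=\zeta^t$, so the instance diverges. This proves part 2.

For part 3, the definitions of the loads give

$$
\alpha\mu_x=\frac{\Lambda_1\Lambda_2}{1+\varepsilon}\cdot\frac{\mu_x^3}{4\tau k^2(1+k)^3}.
$$

By part 2, we may assume $\Lambda\le2$. Then $\varepsilon\le\eta\le1/\kappa_x$ and $\Lambda_1\Lambda_2\le1$. The upper bound follows from (28) and $\Lambda_1\Lambda_2(1-\Lambda_1-\Lambda_2)\le1/27$. The lower bound follows from Theorem 3.2 at $\Lambda_1=\Lambda_2=1/3$. This choice is admissible, because it has $\varepsilon=h/(3k^2)\le1$. ∎

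### B.4 Proof of Remark 1

In [14], $\tau_\alpha$ is defined by $c_\rho\rho^{\tau_\alpha}=\alpha\mu_x$. It is a number of steps, so we round it up to a positive integer. Under (2), $d(\tau_\alpha)\le\alpha\mu_x\le1/2$. Since $d$ is submultiplicative and at most $2$, we may take $\tau\le4\tau_\alpha$.

We always have $\kappa_y\ge1/2$ and $\kappa_x\ge1/8$. So (2) gives $\eta+\Lambda\lesssim c_1+c_2$, and (6) holds with exponent at least $\alpha\mu_x/2$.

By (5), $b=J^{-1}\pi\{(\mathcal RW)\Gamma u\}+J^{-1}Sb$. The first term is linear in $(\alpha,\beta)$. The second term and the errors in (7) are at most $\beta^2$ times a polynomial in the problem parameters. The variance bounds of [14] follow from Theorem 3.2 and $\operatorname{Tr}\mathbb V(y_\infty)\le2\operatorname{Tr}\mathbb V(\bar y_\infty)+2k^2\operatorname{Tr}\mathbb V(x_\infty)$. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

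If $Ba=\zeta a$ with $a\ne0$, then $2\operatorname{Re}\zeta\cdot a^*Xa=a^*Ya>0$. So $\operatorname{Re}\zeta\ne0$, and $\operatorname{Re}\zeta>0$ when $X\succ0$. Conversely, if $-B$ is Hurwitz, integrating the derivative of $e^{-tB^\top}Xe^{-tB}$ gives the integral formula and $X\succ0$.

For $Y=I$ and real $a$, we have $\|a\|^2=2\langle Xa,Ba\rangle$. This gives $\|B^{-1}\|\le2\|X\|$. Taking $a$ to be an eigenvector of $X$ gives the last claim. ∎

### C.2 Proof of Lemma A.2

Block $i$ of $(\mathcal RW)\Gamma g$ is $\alpha(\mathcal RW_{i1})g_1+\beta(\mathcal RW_{i2})g_2$, which proves the first claim. For a unit vector $a$, both blocks of $g=WMa$ are bounded by $(1+k)w$. Applying the first claim and then $N_0$ gives $\|N_0SM\|\le\ell_1$. Finally, $\varepsilon\|\Delta K_0H\|\le\varepsilon(1+k)k^2=\ell_2$. ∎

### C.3 Proof of Lemma A.3

Consider the equation

$$
\Psi=\mathcal R[NW-\Psi\Gamma A]+B(\Psi+\mathcal R\Psi)\tag{30}
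$$

on bounded matrix functions. The linear part of its right side has norm at most $4\beta\tau+\beta(1+\tau)\le5\beta(1+\tau)\le1/2$. A Neumann series gives a unique solution, continuous in $(N,B)$ and satisfying (11). Taking means in (30) gives $\pi\{\Psi\}=B\pi\{\Psi\}$, so $\pi\{\Psi\}=0$.

For bounded $f$, we have $(I-\mathcal P)\mathcal Rf=\mathcal Pf-\pi\{f\}$. Apply $I-\mathcal P$ to (30), and use $\pi\{NW-\Psi\Gamma A\}=-T$. The result is

$$
\mathcal P[NA+\Psi(I-\Gamma A)]-\Psi=NJ-T-B\Psi .
$$

With $\tilde g=(N-\Psi\Gamma)g$, we also have $\mathcal P[\tilde g+\mathcal R\tilde g]-\mathcal R\tilde g=\pi\{\tilde g\}$. By (10),

$$
f_t+\psi_{t+1}=[NA+\Psi(I-\Gamma A)](\xi_t)\,\phi_t+[\tilde g+\mathcal R\tilde g](\xi_t).
$$

Conditioning on $\mathcal F_{t-1}$ proves (12). ∎

### C.4 Proof of Lemma A.4

Consider the compact convex set of pairs $(K,D)$ with $\|K\|\le2k$ and $\|D\|\le3k$. On this set $\|\alpha D\|\le\beta$. So Lemma A.3 defines $T=[T_1,T_2]$ as a continuous function of $(K,D)$, with $\|T\|\lesssim k\beta\tau w^2\le\ell/k$. Define

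$$
K^+=K_0+(\varepsilon DK-T_2)J_{22}^{-1},\qquad D^+=\Delta-TM-\varepsilon DKH .
$$

Then $\|K^+-K_0\|+\|D^+-\Delta\|\lesssim\ell\le8k\eta$. The map $(K,D)\mapsto(K^+,D^+)$ therefore preserves the set, and it has a fixed point by Brouwer's theorem.

The two fixed-point equations are the identity $NJ-T=D[I,-\varepsilon K]$ multiplied on the right by $[0,I]^\top$ and by $M$, respectively. The columns of these two matrices together span the whole space, so the identity holds.

Finally,

$$
D-\Delta_\star=-(T-NS)M-(N-N_0)SM-\varepsilon(DK-\Delta K_0)H .
$$

By (11), the first term is $O(\beta(1+\tau)\ell)$. The second is $O(k\beta\tau\ell)$, and the third is $O(\varepsilon k^2\ell)$. Each of them is $O(\eta\ell)$. ∎

### C.5 Proof of Lemma A.5

Write $\phi=M\phi_x+(0,v)$, where $v=\phi_y+H\phi_x$. The second block row of the equation is $J_{22}v=[0,I](e+S\phi)$. Since $k\|S\|\lesssim\eta$ and $k^2\|S\|\lesssim\ell$,

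$$
\|v\|\lesssim k\|e\|+\ell\|\phi_x\|.\tag{31}
$$

Multiplying the equation by $N_0$ gives $(\Delta-N_0SM)\phi_x=N_0e+N_0S(0,v)$. By (31), this vector has norm $O(k\|e\|+\eta\ell\|\phi_x\|)$. By (4) and Lemma A.2,

$$
\Delta_\star(I+\varepsilon K_0H)=\Delta-N_0SM+\varepsilon(\Delta_\star-\Delta)K_0H=\Delta-N_0SM+O(\eta\ell).
$$

Since $\|\Delta_\star^{-1}\|\le2q$ and $\varepsilon\|K_0H\|\le1/2$, we obtain $\|\phi_x\|\lesssim qk\|e\|+\delta\|\phi_x\|$. This proves the first bound, and (31) gives the second. The third follows from $\|\phi\|\le2k\|\phi_x\|+\|v\|$, together with $qk\ge1/6$ and $\ell\lesssim k$. ∎
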